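\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Unif}{\mathrm{Unif}}

\title{A short proof that the merged-staircase property is necessary and
nearly sufficient for SGD learning on two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Boix-Adser\`a and Misiakiewicz proved that a two-layer network in the
mean-field scaling learns a sparse function on the hypercube from $O(d)$ samples
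only if the function has the merged-staircase property, and that almost every
function with this property is learned. We give a short, self-contained proof of
both statements.

Necessity follows from one Gr\"onwall estimate on the SGD iterates, with no
limiting dynamics. For sufficiency, we show that after $P$ gradient steps, where
$P$ is the number of relevant coordinates, the linear part of the residual takes
distinct values at the $2^P$ points of the latent cube. One more step places
neurons along this direction, and a Vandermonde determinant shows that they span
all functions on that cube. The required degree of the activation drops from
$2^{8P}$ to $2^P-1$, and non-polynomial activations are covered as well. A variant
of the argument gives sufficiency in continuous time, where the original proof
had to perturb the activation during training.
\end{abstract}

\section{Introduction}

Neural networks trained by stochastic gradient descent (SGD) can find the few
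relevant coordinates of a high-dimensional input, which methods with fixed
features cannot do. For two-layer networks in the mean-field scaling and inputs on
the hypercube, Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22} determined when
this takes a number of samples linear in the dimension. Outside a null set of
coefficients, the answer depends only on which monomials occur in the target. For
example, $z_1+z_1z_2+z_1z_2z_3$ is learned, because each monomial brings in one new
variable, while $z_1+z_1z_2z_3$ is not.

The proof of this simple statement has many layers. Both directions replace SGD by
a mean-field dynamics, through an extension of \cite{MMM19}, and then by a
dimension-free dynamics, through a Berry--Esseen bound. The positive direction next
removes the network's output from the gradient, and justifies this by comparing two
determinants and applying polynomial anti-concentration. It then solves a
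recurrence for the leading terms of the weights. It ends with a Wronskian and a
theorem of Newman and Slater \cite{NS79} on high powers of polynomials.

\begin{center}
\emph{Can the characterization be read directly from the gradient updates?}
\end{center}

We show that it can. The main observation is that the network's output, an error
term in \cite{ABM22}, is useful. A neuron near the origin moves along the vector of
degree-one Fourier coefficients of the \emph{residual}. The target may have a single
monomial of degree one, but a network that has climbed the staircase has one for
every relevant coordinate, and then so does the residual. At that point one gradient
step produces all the features needed.

\subsection{Summary of main results}

For $S\subseteq[P]$ let $\chi_S(z)=\prod_{i\in S}z_i$. For a family
$\cS\subseteq 2^{[P]}$ and $\alpha\in\R^{\cS}$, let
$h_\alpha=\sum_{S\in\cS}\alpha_S\chi_S$, a function on $\{\pm1\}^P$.

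\begin{definition}[Merged-staircase property \cite{ABM22}]
A family $\cS$ is \emph{MSP} if it can be listed so that each set has at most one
element outside the union of the earlier sets. A function is MSP if the family of
sets on which its Fourier coefficients are nonzero is MSP.
\end{definition}

Strong $O(d)$-SGD-learnability has a discrete and a continuous regime, both recalled
in Section~\ref{sec:def}. The theorem we reprove is the following.

\begin{theorem}[\cite{ABM22}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] A function that is not MSP is not strongly $O(d)$-SGD-learnable in either
regime.
\item[(b)] If $\cS$ is MSP, then for Lebesgue-almost every $\alpha\in\R^{\cS}$ the
function $h_\alpha$ is strongly $O(d)$-SGD-learnable in the discrete regime, with an
activation equal to $(1+x)^L$ on $(-1,1)$, where $L=2^{8P}$.
\end{enumerate}
\end{theorem}

Our arguments give somewhat more.

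\begin{description}
\item[(1) Necessity at every width.] Theorem~\ref{thm:nec} bounds the risk of SGD
itself from below, uniformly in the width and the batch size. It implies (a).

\item[(2) Sufficiency for more activations.] Theorem~\ref{thm:suff} proves (b) for
every admissible activation that is analytic near $0$ and has
$\sigma^{(r)}(0)\ne0$ for $0\le r<2^P$.

\item[(3) Sufficiency in continuous time.] Theorem~\ref{thm:cont} shows that (b) also
holds in the continuous regime. In \cite[Appendix F]{ABM22} this regime is treated
only for an algorithm that perturbs the activation during training.
\end{description}

Sections~\ref{sec:nec} and~\ref{sec:suff} state these results and explain the ideas.
The whole proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:sgd}
and~\ref{app:disc}. Beyond elementary analysis and probability it uses one standard
fact: \emph{a real-analytic function on a connected open subset of $\R^m$ is either
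identically zero or nonzero almost everywhere} \cite{Mit20}.
Appendix~\ref{app:cont} proves the extension (3) and is not needed for
Theorem~\ref{thm:main}. We do not revisit the other results of \cite{ABM22}, such as
those on vanilla staircases and linear methods.

\subsection{Further related literature}

The closest work is \cite{ABM22}, and we keep several of its ideas. These are the
zero initialization of the first layer, the dimension-free recursion, layer-wise
training, the reduction to a nonsingular kernel, and the use of a nonvanishing
function of the coefficients to obtain genericity. The coordinate-flipping estimate
in our lower bound is also from that paper, where it is applied to the limiting
dynamics. Its Appendix G.3 uses one first-layer step and a specially built activation
for targets whose \emph{own} linear part separates the points of the cube, and its
Appendix F uses a Vandermonde determinant. What is new here is that training brings a
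generic MSP target to such a one-step situation, and that positivity and symmetry
suffice to prove it.

Later work has extended the theorem in several directions: to larger leaps
\cite{ABM23}, to general losses \cite{JMS24}, and to Gaussian inputs without a
preferred basis \cite{CG24}. We know of no shorter proof of Theorem~\ref{thm:main}
in that literature.

Feature learning by one large step is studied in \cite{DM20,DLS22,BES22,DKL24}. For
juntas observed along a random walk, \cite{CMM26} also relies on a non-degeneracy
condition for one gradient. Splitting SGD into a drift and a martingale is standard
\cite{BGJ21,ABM23}, and Proposition~\ref{prop:couple} is an easy case of the
propagation-of-chaos coupling \cite{MMM19}. Equivariance of gradient descent under
sign changes was used for lower bounds in \cite{AB22}.

\section{Strong SGD-learnability in $O(d)$-scaling}\label{sec:def}

We use the model of \cite{ABM22}. The input $x$ is uniform on $\{\pm1\}^d$. The label
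$y$ is $f_*(x)=h_*(z)$ plus independent centered noise, where $z=x_I$ consists of $P$
unknown coordinates. After $k$ steps the network is
\[
\hat f^k(x)=\frac1N\sum_{j=1}^N a_j^k\,\sigma(\ip{w_j^k}{x}),
\qquad \theta_j^k=(a_j^k,w_j^k)\in\R^{1+d}.
\]
With $H_k=\mathrm{diag}(\eta_k^a,\eta_k^w\mathrm{I})$ and
$\Lambda=\mathrm{diag}(\lambda^a,\lambda^w\mathrm{I})$, batch-SGD is the iteration
\[
\theta_j^{k+1}=\theta_j^k+H_k\Big(\frac1b\sum_{s=1}^b
\big(y_{ks}-\hat f^k(x_{ks})\big)\,
\nabla_{\theta_j}\big[a_j^k\sigma(\ip{w_j^k}{x_{ks}})\big]-\Lambda\theta_j^k\Big).
\]
It runs for $k_0$ steps, uses $n=bk_0$ samples, and has risk
$R=\|f_*-\hat f^{k_0}\|_{L^2}^2$. As in \cite{ABM22} we ignore divisibility, since
leftover samples can be discarded. The assumptions involve two constants $K$ and $T$.

\begin{itemize}
\item[A0.] \emph{(Activation)} $\|\sigma^{(r)}\|_\infty\le K$ for $r=0,1,2,3$.
\item[A1.] \emph{(Data)} All samples are independent, and $|y|\le K$.
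\item[A2.] \emph{(Initialization)} The variables $a_j^0\sim\mu_a$ and
$\sqrt d\,w_{ji}^0\sim\mu_w$ are independent. The two laws do not depend on $d$,
$\mu_a$ is supported in $[-K,K]$, and $\mu_w$ is symmetric and $K^2$-sub-Gaussian.
\item[A3.] \emph{(Schedule)} $\lambda^a,\lambda^w\in[0,K]$, and one of the following
holds for both $\ell=a$ and $\ell=w$.

\emph{Discrete regime:} $k_0\le T$ and $0\le\eta_k^\ell\le K$.

\emph{Continuous regime:} $b\le d$ and, for some $0<\eta\le T/k_0$, we have
$0\le\eta_k^\ell\le K\eta$ and $|\eta_{k+1}^\ell-\eta_k^\ell|\le K\eta^2$.
\end{itemize}

\begin{definition}\label{def:learn}
The function $h_*$ is \emph{strongly $O(d)$-SGD-learnable} in a given regime if for
every $\eps>0$ there are $C_0,K,T$ with the following property. Whenever $d\ge C_0$,
$n\ge C_0d$ and $C_0\le N\le e^d$, some hyperparameters obeying A0--A3 achieve, for
each $I$, risk $R\le\eps$ with probability at least $9/10$.
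\end{definition}

Letting $K$ depend on $\eps$ only strengthens the negative result. In our positive
results $K$ does not depend on $\eps$. The two regimes can be treated together
because in both of them
\begin{equation}\label{eq:steps}
0\le\eta_k^a,\eta_k^w\le KT/k_0 .
\end{equation}

\section{Finite-width dynamics and necessary condition}\label{sec:nec}

\paragraph{MSP is necessary:} Write $h_*=\sum_{S\in\cS}\alpha_S\chi_S$ with all
$\alpha_S\ne0$. Start from $A=\emptyset$ and, as long as some $S\in\cS$ has exactly
one element outside $A$, add that element to $A$. At the end,
\begin{equation}\label{eq:stuck}
|S\setminus A|\ne1\qquad\text{for all }S\in\cS .
\end{equation}
Let $\Delta=\sum_{S\not\subseteq A}\alpha_S^2$. If $\Delta=0$, then listing first the
sets used in the procedure and then the others shows that $\cS$ is MSP. Hence
$\Delta>0$ for every function that is not MSP.

\begin{theorem}\label{thm:nec}
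Under A0--A3, in either regime and for every width $N$,
\[
\E\big[(\Delta-R)_+\big]\le C\,(d^{-1/2}+n^{-1/2}),
\]
where $C$ depends only on $K,T,P$.
\end{theorem}

If $\Delta>0$, Markov's inequality shows that the probability of $R\le\Delta/2$ tends
to zero as $d,n\to\infty$. This proves Theorem~\ref{thm:main}(a). The idea behind
Theorem~\ref{thm:nec} is that, by \eqref{eq:stuck}, the drift of a weight outside $A$
is bounded by a multiple of the weights outside $A$. These start at size $d^{-1/2}$
and receive noise of total size $n^{-1/2}$, so they stay small.

\paragraph{Dimension-free recursion:} For the positive results we may choose the
initialization, and we take $\mu_w=\delta_0$. For a neuron $\theta=(a,w)$ and a
residual $g$, in any input dimension, define the drift
\[
V(\theta,g)=\Big(\E_x\big[g(x)\sigma(\ip wx)\big],\;
a\,\E_x\big[g(x)\sigma'(\ip wx)\,x\big]\Big)-\Lambda\theta .
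\]
Label each neuron by its initial outer weight $a$. Define
$\bar\theta^k(a)=(\bar a^k(a),u^k(a))\in\R^{1+P}$ by $\bar\theta^0(a)=(a,0)$ and
\begin{equation}\label{eq:DF}
\bar\theta^{k+1}(a)=\bar\theta^k(a)+H_kV\big(\bar\theta^k(a),h_*-f_k\big),
\qquad
f_k(z)=\int\bar a^k(a)\,\sigma(\ip{u^k(a)}z)\,\mu_a(da).
\end{equation}

\begin{proposition}\label{prop:couple}
Under A0--A3 with $\mu_w=\delta_0$, in either regime,
\[
\E\|\hat f^{k_0}-f_{k_0}\|_{L^2}\le C\big(N^{-1/2}+\sqrt{d/n}\,\big),
\]
where $C$ depends only on $K,T,P$.
\end{proposition}

By Markov's inequality, learnability follows once we have
$\|h_*-f_{k_0}\|_{L^2}\le\sqrt\eps/2$ with $K$ and $T$ independent of $d,n,N$. Both
results of this section are proved in Appendix~\ref{app:sgd}.

\section{Sufficient conditions for strong SGD-learnability}\label{sec:suff}

\paragraph{Generic MSP functions are learnable:} We assume the following.
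\begin{itemize}
\item[A0$'$.] $\sigma$ satisfies A0, is real-analytic near $0$, and has
$\sigma^{(r)}(0)\ne0$ for $0\le r<2^P$.
\end{itemize}

\begin{theorem}\label{thm:suff}
Let $\cS\subseteq2^{[P]}$ be MSP and let $\sigma$ satisfy A0\,$'$. For almost every
$\alpha\in\R^{\cS}$, the function $h_\alpha$ is strongly $O(d)$-SGD-learnable in the
discrete regime with activation $\sigma$.
\end{theorem}

Assumption A0$'$ holds for $(1+x)^L$ whenever $L\ge2^P-1$, however it is extended
outside $(-1,1)$ subject to A0. This gives Theorem~\ref{thm:main}(b). It holds
likewise for almost every polynomial of such a degree, which gives the
random-activation variant in \cite[Appendix E]{ABM22}. It also holds for the sigmoid
$(1+e^{s-x})^{-1}$ for all but finitely many shifts $s$, since each derivative at $0$
is a nonzero polynomial in $\sigma(0)$.

\begin{theorem}\label{thm:cont}
If in addition $\sigma''(0)\ne0$ and $(\sigma\sigma')'(0)\ne0$, then the conclusion
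of Theorem~\ref{thm:suff} also holds in the continuous regime. This applies to
$(1+x)^L$ for every $L\ge\max(2,2^P-1)$.
\end{theorem}

\paragraph{Proof ideas:} Call $c\in\R^P$ \emph{separating} if the $2^P$ numbers
$\ip cz$, $z\in\{\pm1\}^P$, are distinct. We train the first layer for $P$ steps and
show that the linear part of the residual,
\[
c=\E_z\big[(h_*-f_P)(z)\,z\big],
\]
is generically separating. For instance, if $h_*=z_1+z_1z_2$ and the step size is
$\eta$, then $c_1$ is close to $1$ and $c_2$ is of exact order $\eta^2$.

In general no such expansion is needed. For one choice of signs of the $\alpha_S$,
all weights become positive one coordinate after another, so no $c_i$ vanishes
identically as a function of the parameters. Replacing $z_i$ by $-z_i$ in the target
changes the sign of $c_i$ and of no other coordinate. The functions $c_1,\dots,c_P$
are therefore linearly independent, and $c$ is separating almost everywhere.

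One further step, of large size $\gamma$, takes the neuron with outer weight
$t/\gamma$ close to $t\sigma'(0)c$. Neurons on this line span all functions of $z$,
by a Vandermonde determinant. Training the second layer is then a nonsingular
least-squares problem.

\section{Conclusion and future directions}

Both halves of the theorem come from the gradient of a single monomial. If the
monomial has two coordinates with zero weight, it moves neither of them. If it has
exactly one, it moves that one. The information gained in this way reaches the other
neurons through the linear part of the residual.

Our genericity argument is qualitative. It would be interesting to bound the gaps
between the numbers $\ip cz$ from below, and to compare the resulting dependence on
$P$ with \cite[Appendix G]{ABM22}. Also, our proof of Theorem~\ref{thm:cont} uses
weight decay on the first layer, and we do not know how to remove it.

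\appendix

\section{Proofs for the finite-width dynamics}\label{app:sgd}

We number the inputs so that $I=[P]$. The letter $C$ denotes constants depending only
on $K,T,P$. We use Gr\"onwall's inequality in the following form: if
$e_k\le\delta+\frac{C}{k_0}\sum_{l<k}e_l$ for all $k\le k_0$, then by induction
$e_k\le(1+C/k_0)^k\delta\le\exp(C)\,\delta$.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:flip}
\leavevmode
\begin{enumerate}
\item[(i)] If $i\in S$ and changing the sign of $x_i$ always changes $F(x)$ by at
most $2\delta$, then $|\E_x[\chi_SF]|\le\delta$.
\item[(ii)] If $\varphi$ is $|S|$ times continuously differentiable on
$[-\|u\|_1,\|u\|_1]$, then for some $\xi$ in this interval,
\[
\E_z\big[\chi_S(z)\varphi(\ip uz)\big]=\varphi^{(|S|)}(\xi)\prod_{i\in S}u_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), average over $x_i$ first. For (ii), apply the identity
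\[
\E_{z_i}\big[z_i\varphi(s+u_iz_i)\big]
=u_i\cdot\frac12\int_{-1}^1\varphi'(s+u_it)\,dt
\]
once for each $i\in S$. The result is $\prod_{i\in S}u_i$ times an average of
$\varphi^{(|S|)}$ over points of the interval. Conclude by the intermediate value
theorem.
\end{proof}

\begin{lemma}\label{lem:drift}
Under A0--A3, for all $j$ and $k\le k_0$ we have $|a_j^k|\le C$ and
\[
\theta_j^k=\theta_j^0+\sum_{l<k}H_lV(\theta_j^l,f_*-\hat f^l)+\zeta_j^k,
\]
where every coordinate of $\zeta_j^k$ has second moment at most $C/n$.
\end{lemma}

\begin{proof}
Let $q_k=1+\max_j|a_j^k|$. Then $|y-\hat f^k(x)|\le Kq_k$, so \eqref{eq:steps} gives
$q_{k+1}\le(1+C/k_0)q_k$, and $q_k\le C$. The display defines $\zeta_j^k$. Given the
past, $\zeta_j^{k+1}-\zeta_j^k$ is $H_k$ times an average of $b$ independent centered
vectors with coordinates bounded by $C$. Martingale increments are orthogonal, so
each coordinate of $\zeta_j^k$ has second moment at most
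$k_0\,(KT/k_0)^2\,C/b\le C/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}

Let $B=[P]\setminus A$. If $B$ is empty then $\Delta=0$ and there is nothing to
prove. Otherwise put
\[
e_k=\max_{j\le N,\ i\in B}\E|w_{ji}^k| ,
\]
so that $e_0\le Cd^{-1/2}$ by A2. For $i\in B$, the drift of $w_{ji}^k$ is
\[
a_j^k\sum_{S\in\cS}\alpha_S\,
\E_x\big[\chi_{S\triangle\{i\}}(x)\,\sigma'(\ip{w_j^k}x)\big]
-a_j^k\,\E_x\big[x_i\hat f^k(x)\,\sigma'(\ip{w_j^k}x)\big]-\lambda^ww_{ji}^k .
\]
Every set $S\triangle\{i\}$ here meets $B$, since otherwise $S\setminus A=\{i\}$,
contrary to \eqref{eq:stuck}. Apply Lemma~\ref{lem:flip}(i) to each term of the sum
with a coordinate in $(S\triangle\{i\})\cap B$, and to the second expectation with
the coordinate $i$. Since $|\alpha_S|\le K$, the drift is at most
\[
C\Big(\sum_{i'\in B}|w_{ji'}^k|+\frac1N\sum_{j'=1}^N|w_{j'i}^k|\Big)
\]
in absolute value. This has expectation at most $Ce_k$. By Lemma~\ref{lem:drift} and
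\eqref{eq:steps},
\[
e_k\le C(d^{-1/2}+n^{-1/2})+\frac C{k_0}\sum_{l<k}e_l,
\qquad\text{so}\qquad e_{k_0}\le C(d^{-1/2}+n^{-1/2}).
\]
Let $\hat\alpha_S=\E_x[\chi_S\hat f^{k_0}]$. If $S\in\cS$ is not contained in $A$, it
meets $B$, and Lemma~\ref{lem:flip}(i) gives $\E|\hat\alpha_S|\le Ce_{k_0}$. By
Parseval's identity, with sums over these sets $S$,
\[
R\ge\sum_S(\alpha_S-\hat\alpha_S)^2\ge\Delta-2K\sum_S|\hat\alpha_S| .
\]
Hence $\E[(\Delta-R)_+]\le Ce_{k_0}$. \qed

\subsection{Proof of Proposition~\ref{prop:couple}}

Let $\bar\theta_j^k\in\R^{1+d}$ be $\bar\theta^k(a_j^0)$ padded with zeros. These
vectors obey the recursion \eqref{eq:DF} in dimension $d$, because $\E[F(z)x_i]=0$
for every $F$ and every $i>P$. Their outer weights are bounded by $C$, as in
Lemma~\ref{lem:drift}. Put $e_k=\max_j\E\|\theta_j^k-\bar\theta_j^k\|_2$.

We use the identity $\|\ip w{\cdot}\|_{L^2}=\|w\|_2$ and Bessel's inequality
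$\|\E_x[F(x)x]\|_2\le\|F\|_{L^2}$. Together with A0 they show that, for outer weights
and residuals bounded by $C$, the map $\theta\mapsto a\sigma(\ip w\cdot)\in L^2$ is
$C$-Lipschitz and
\[
\|V(\theta,g)-V(\theta',g')\|_2\le C\big(\|\theta-\theta'\|_2+\|g-g'\|_{L^2}\big).
\]
The network with weights $(\bar\theta_j^k)_{j\le N}$ is an average of $N$ independent
bounded functions with mean $f_k$. Therefore
\begin{equation}\label{eq:out}
\E\|\hat f^k-f_k\|_{L^2}\le C(e_k+N^{-1/2}).
\end{equation}
Subtract the recursion for $\bar\theta_j^k$ from that in Lemma~\ref{lem:drift}. Since
$\theta_j^0=\bar\theta_j^0$ and $\E\|\zeta_j^k\|_2\le C\sqrt{d/n}$, we obtain
\[
e_k\le C\sqrt{d/n}+\frac C{k_0}\sum_{l<k}\big(e_l+N^{-1/2}\big).
\]
Gr\"onwall's inequality and \eqref{eq:out} finish the proof. \qed

\section{Generic MSP functions are learnable: proof of Theorem~\ref{thm:suff}
(discrete regime)}\label{app:disc}

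Coordinates that lie in no set of $\cS$ can be counted among the irrelevant inputs,
which only lowers $P$. (If none remain, the target is constant, and Phase~2 below
learns it because $\sigma(0)\ne0$.) Number the remaining coordinates in the order in
which an MSP listing introduces them. Then
\begin{equation}\label{eq:order}
\text{each }i\in[P]\text{ is the largest element of some }S_i\in\cS .
\end{equation}
Fix $\rho>0$ such that $\sigma$ equals its Taylor series on $[-2\rho,2\rho]$ and
$\sigma',\dots,\sigma^{(P)}$ have no zero in $[-\rho,\rho]$. Call a weight vector $u$
\emph{small} if $\|u\|_1<\rho$. For $M=2^P$ vectors $v_1,\dots,v_M\in\R^P$, let
\[
D(v_1,\dots,v_M)=\det\big[\sigma(\ip{v_j}z)\big]_{j\le M,\ z\in\{\pm1\}^P}.
\]
From now on, $\E$ is the average over $z\in\{\pm1\}^P$.

\paragraph{Choice of hyperparameters:} We take $\mu_a=\Unif[0,1]$, $\mu_w=\delta_0$
and $\lambda^a=\lambda^w=0$.\footnote{The choice in \cite{ABM22} is $\Unif[-1,1]$.
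Definition~\ref{def:learn} allows both, and the asymmetry matters here. With a
symmetric $\mu_a$ and the target $z_1+z_1z_2$, the network stays odd in $z_1$ during
Phase~1 and acquires no $z_2$ term.} In Phase~1 only the first layer is trained, with
$P$ steps of size $\eta$ and then one step of size $\gamma$. In Phase~2 only the
second layer is trained, with steps of size $\|\sigma\|_\infty^{-2}$. The numbers
$\eta$ and $\gamma$ will depend only on $h_*=h_\alpha$ and $\sigma$.

\subsection{Reduction to a separating residual}

The main step is the following proposition, proved in Section~\ref{app:sep}.

\begin{proposition}\label{prop:sep}
For almost every $\alpha$ there is $\eta>0$ such that $c=\E[(h_\alpha-f_P)(z)\,z]$ is
separating.
\end{proposition}

\begin{lemma}\label{lem:line}
If $v$ is separating and $\delta>0$, there are $t_1,\dots,t_M\in(0,\delta)$ with
$D(t_1v,\dots,t_Mv)\ne0$.
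\end{lemma}

\begin{proof}
Otherwise the functions $z\mapsto\sigma(t\ip vz)$, $0<t<\delta$, do not span all
functions on the cube. So some $g\ne0$ satisfies $\sum_zg(z)\sigma(t\ip vz)=0$ for
all these $t$. Differentiate $r$ times, let $t\to0$, and divide by $\sigma^{(r)}(0)$.
This gives $\sum_zg(z)\ip vz^r=0$ for $0\le r<M$. It is a Vandermonde system with
distinct nodes, so $g=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
\emph{Phase 1.} Fix $\alpha,\eta,c$ as in Proposition~\ref{prop:sep}, and take
$t_1,\dots,t_M$ from Lemma~\ref{lem:line} with $v=\sigma'(0)c$. The last step of the
phase is
\[
u^{P+1}(a)=u^P(a)+\gamma a\,\E\big[(h_*-f_P)(z)\,\sigma'(\ip{u^P(a)}z)\,z\big].
\]
Here $u^P$ and $f_P$ do not depend on $\gamma$, the map $u^P$ is continuous, and
$u^P(0)=0$. Hence $u^{P+1}(t_j/\gamma)\to t_jv$ as $\gamma\to\infty$. Since $D$ is
continuous, we can fix $\gamma$ so large that the features
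$\phi_a=\sigma(\ip{u^{P+1}(a)}\cdot)$, $a\in[0,1]$, span all functions on the cube.

\emph{Phase 2.} By \eqref{eq:DF}, the residual $g_k=h_*-f_k$ now obeys
\[
g_{k+1}=g_k-\|\sigma\|_\infty^{-2}\,\cK g_k,\qquad
\cK g=\int_0^1\E[g\phi_a]\,\phi_a\,da .
\]
The operator $\cK$ is symmetric, and $\E[g\,\cK g]=\int_0^1(\E[g\phi_a])^2\,da$. This
is positive for $g\ne0$, because the $\phi_a$ span and are continuous in $a$. The
eigenvalues of $\cK$ thus lie in $(0,\|\sigma\|_\infty^2]$, and $g_k\to0$.

Given $\eps$, choose $k_0$ with $\|g_{k_0}\|_{L^2}\le\sqrt\eps/2$. Set $T=k_0$ and
$b=n/k_0$, and enlarge $K$ so that A2 holds and $K$ bounds the three step sizes. By
Proposition~\ref{prop:couple} and Markov's inequality,
$\|\hat f^{k_0}-f_{k_0}\|_{L^2}\le\sqrt\eps/2$ with probability at least $9/10$ once
$N$ and $n/d$ exceed a constant. On this event $R\le\eps$.
\end{proof}

\begin{remark}
The large step is only a device of the proof. Choose the $t_j$ so that the $t_jv$ are
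small, take a large $\gamma_0$, and fix $a_j=t_j/\gamma_0$. The vectors
$u^{P+1}(a_j)$ are affine in $\gamma$ and small for $0\le\gamma\le\gamma_0$. The
value of $D$ at these vectors is therefore analytic in $\gamma\in[0,\gamma_0]$ and
nonzero at $\gamma_0$. It has finitely many zeros, so every sufficiently small
$\gamma>0$ works too. With such a $\gamma$, the recursion \eqref{eq:DF} evaluates
$\sigma$ only on $(-\rho,\rho)$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

We need one lemma on positivity and one on symmetry. Inequalities between vectors are
coordinatewise.

\begin{lemma}[Positivity]\label{lem:pos}
Suppose that $\beta_S\,\sigma^{(|S|)}(0)>0$ for all $S\in\cS$. There is $\kappa>0$
such that, for all small $u\ge0$ and all $i\in[P]$,
\[
\E\big[h_\beta(z)\,\sigma'(\ip uz)\,z_i\big]\ \ge\
\kappa\prod_{l\in S_i\setminus\{i\}}u_l\;-\;K\|\beta\|_1\,u_i .
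\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flip}(i), a set $S\not\ni i$ contributes at least $-K|\beta_S|u_i$.
By Lemma~\ref{lem:flip}(ii), a set $S\ni i$ contributes
$\beta_S\sigma^{(|S|)}(\xi)\prod_{l\in S\setminus\{i\}}u_l\ge0$ for some
$|\xi|\le\rho$. Of these last terms keep only $S=S_i$, and let $\kappa$ be the
minimum of $\beta_S\sigma^{(|S|)}(\xi)$ over $S\in\cS$ and $|\xi|\le\rho$.
\end{proof}

For $\tau\in\{\pm1\}^P$ and $v\in\R^P$, let $\tau v$ be the coordinatewise product.
For $\beta\in\R^\cS$, let $(\tau\beta)_S=\chi_S(\tau)\beta_S$, so that
$h_{\tau\beta}(z)=h_\beta(\tau z)$.

\begin{lemma}[Symmetry]\label{lem:sym}
Let $U$ be an open ball centered at the origin of $\R^\cS\times\R$. Let
$\Gamma:U\to\R^P$ be real-analytic, with
$\Gamma(\tau\beta,\eta)=\tau\,\Gamma(\beta,\eta)$ for all $\tau$. If no coordinate
$\Gamma_i$ is identically zero, then $\Gamma$ is separating at almost every point
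of $U$.
\end{lemma}

\begin{proof}
Suppose that $\ip v\Gamma\equiv0$. Apply the $\tau$ that changes only the $i$th sign
and subtract. This gives $2v_i\Gamma_i\equiv0$, so $v_i=0$ for every $i$. Hence for
each of the finitely many pairs $z\ne z'$, the analytic function $\ip{z-z'}\Gamma$ is
not identically zero, and its zero set is null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
With $\beta=\eta\alpha$, the first $P$ steps read $u^0(a)=0$ and
\begin{equation}\label{eq:climb}
u^{k+1}(a)=u^k(a)+a\,\E\big[(h_\beta-\eta f_k)(z)\,\sigma'(\ip{u^k(a)}z)\,z\big],
\qquad f_k(z)=\int_0^1a\,\sigma(\ip{u^k(a)}z)\,da .
\end{equation}
Regard $\beta$ and $\eta$ as independent variables, and put
\[
\Gamma(\beta,\eta)=\E\big[(h_\beta-\eta f_P)(z)\,z\big],
\qquad\text{so that}\qquad \Gamma(\eta\alpha,\eta)=\eta c .
\]
We check the three hypotheses of Lemma~\ref{lem:sym}.

\emph{Analyticity.} Extend $\sigma$ near $0$ by its Taylor series. A step from a
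small vector has length $O(\|\beta\|_1+|\eta|)$. So for $(\beta,\eta)$ in a complex
ball of sufficiently small radius about $0$, induction on $k\le P$ shows that
$u^k(a)$ is small, jointly continuous in $(a,\beta,\eta)$, and holomorphic in
$(\beta,\eta)$. Thus $\Gamma$ is real-analytic on the set $U$ of real points of this
ball.

\emph{Symmetry.} Substitute $z\mapsto\tau z$ in \eqref{eq:climb}. By induction,
replacing $\beta$ with $\tau\beta$ replaces $u^k(a)$ with $\tau u^k(a)$ and $f_k(z)$
with $f_k(\tau z)$. Hence $\Gamma(\tau\beta,\eta)=\tau\,\Gamma(\beta,\eta)$.

\emph{Nonvanishing.} Take $(\beta,0)\in U$ with the signs required in
Lemma~\ref{lem:pos} and with $K\|\beta\|_1\le1/2$. Let $0<a\le1$. If $u^k(a)\ge0$,
that lemma gives
\[
u_i^{k+1}(a)\ \ge\ \tfrac12\,u_i^k(a)+\kappa a\prod_{l\in S_i\setminus\{i\}}u_l^k(a).
\]
By \eqref{eq:order}, the product involves only indices $l<i$. Induction on $k$ now
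shows that $u^k(a)\ge0$ and that its first $k$ coordinates are positive. By
Lemma~\ref{lem:flip}(ii), there are $\xi_a\in[-\rho,\rho]$ such that
\[
\partial_\eta\Gamma_i(\beta,0)=-\E[f_P(z)\,z_i]
=-\int_0^1a\,u_i^P(a)\,\sigma'(\xi_a)\,da .
\]
The integrand is nonzero and of constant sign for $a>0$, so $\Gamma_i\not\equiv0$.

By Lemma~\ref{lem:sym}, $\Gamma$ is separating outside a null subset of $U$. The map
$(\alpha,\eta)\mapsto(\eta\alpha,\eta)$ is a diffeomorphism of
$\R^\cS\times(0,\infty)$, so the preimage of that subset is null. By Fubini's
theorem, for almost every $\alpha$ the vector $c$ is separating for almost every
sufficiently small $\eta>0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Continuous regime without activation perturbation: proof of
Theorem~\ref{thm:cont}}\label{app:cont}

A gradient flow cannot take one large step. We obtain the same effect from
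\emph{negative} weight decay, and then return to admissible hyperparameters by
analytic continuation. We keep the notation of Appendix~\ref{app:disc} and write
$m_r=\sigma^{(r)}(0)$. We use two textbook facts about ordinary differential
equations. Solutions of an analytic system are analytic in time and parameters, and
Euler's scheme for a locally Lipschitz system converges on compact intervals of
existence.

Consider neurons $v_0,\dots,v_M\in\R^P$ that start at $0$ and follow
\begin{equation}\label{eq:flow}
\dot v_j=a_j\,\E\big[g_t(z)\,\sigma'(\ip{v_j}z)\,z\big]-\lambda v_j,
\qquad g_t=h_\alpha-\sum_{j=0}^Mp_ja_j\,\sigma(\ip{v_j(t)}\cdot).
\end{equation}
The parameters $\omega=(\alpha,(a_j),(p_j),\lambda)$ are arbitrary real numbers. By
A0, solutions exist for all time. Let $\Omega$ be the open set of pairs
$(\omega,T_1)$ with $T_1>0$ for which all $v_j$ are small on $[0,T_1]$. It is
connected, because $T_1$ can always be decreased, and a sufficiently small $T_1$
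works for all $\omega$ in a given segment. The function
\[
Q(\omega,T_1)=D\big(v_1(T_1),\dots,v_M(T_1)\big)
\]
is real-analytic on $\Omega$.

\begin{lemma}\label{lem:witness}
$Q$ is not identically zero on $\Omega$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
For each $\alpha$, the conditions $\lambda>0$, $p_j>0$ and $\sum_jp_j<1$ define a
nonempty open subset of the corresponding slice of $\Omega$. By
Lemma~\ref{lem:witness} and Fubini's theorem, for almost every $\alpha$ this subset
contains a point with $Q\ne0$. Using that point, take
\[
\mu_a=\sum_jp_j\delta_{a_j}+\Big(1-\sum_jp_j\Big)\delta_0,\qquad
\mu_w=\delta_0,\qquad\lambda^w=\lambda,\qquad\lambda^a=0 .
\]
Let $b=1$, $k_0=n$, $\eta=T/n$, and
\[
\eta_k^w=2T_1\eta\,(1-k\eta)_+,\qquad\eta_k^a=\eta\min\{(k\eta-1)_+,1\}.
\]
These choices lie in the continuous regime, with $K$ independent of $T$ and $n$.

Since $\mu_a$ has finite support, \eqref{eq:DF} is Euler's scheme with mesh $T/n$ for
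a finite-dimensional system. On $[0,1]$ this system is a time change of
\eqref{eq:flow} on $[0,T_1]$; the extra atom at $0$ neither moves nor contributes.
For $t\ge1$ the first layer is frozen, and the residual obeys
$\dot g=-\min\{t-1,1\}\,\cK g$. Here $\cK$ is symmetric and
\[
\E[g\,\cK g]\ge\sum_{j=1}^Mp_j\Big(\E\big[g(z)\,\sigma(\ip{v_j(T_1)}z)\big]\Big)^2 .
\]
As $Q\ne0$, the operator $\cK$ is positive definite, so the residual tends to zero.
Taking first $T$ and then $n$ large gives $\|h_*-f_{k_0}\|_{L^2}\le\sqrt\eps/2$.
Proposition~\ref{prop:couple} and Markov's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Take $\lambda=-1$, $a_0=1$, $p_0=2/(m_1^2+m_0m_2)$ and $p_1=\dots=p_M=0$. Then $g_t$
depends only on the neuron $u=v_0$. In this proof, $C$ and $O(\cdot)$ depend only on
$\sigma$ and $P$, and $\|\cdot\|$ is the Euclidean norm.

\emph{Step 1. The neuron $u$ stays small.} By the choice of $p_0$, for $u$ and
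$\alpha$ near $0$,
\begin{align}
\dot u&=u+\E\big[h_\alpha(z)\,\sigma'(\ip uz)\,z\big]
-p_0\,\E\big[(\sigma\sigma')(\ip uz)\,z\big]\label{eq:pilot}\\
&=-u+m_1\E[h_\alpha(z)\,z]+O\big(\|u\|^2+\|\alpha\|\,\|u\|\big).\label{eq:lin}
\end{align}
This also holds for complex $u$ and $\alpha$ near $0$, and gives
$\frac d{dt}\|u\|^2\le-\|u\|^2+C\|\alpha\|\,\|u\|$ there. So for $\alpha$ in a
complex ball of sufficiently small radius, $u(t)$ is small and
$\|u(t)\|\le C\|\alpha\|$ for all $t\ge0$. The residual $g_t$ is then holomorphic in
$\alpha$ and uniformly bounded. Hence
\[
c(\alpha)=\int_0^\infty e^{-t}\,\E[g_t(z)\,z]\,dt
\]
is analytic on this ball. The substitution $z\mapsto\tau z$ shows that
$c(\tau\alpha)=\tau c(\alpha)$.

\emph{Step 2. No $c_i$ vanishes identically.} Suppose first that $\{i\}\in\cS$. By
\eqref{eq:lin}, uniformly in $t$,
\[
u_i(t)=(1-e^{-t})\,m_1\alpha_{\{i\}}+O(\|\alpha\|^2),\qquad
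\E[g_t(z)\,z_i]=\alpha_{\{i\}}-p_0m_1u_i(t)+O(\|\alpha\|^2).
\]
Therefore $c_i(\alpha)=(1-p_0m_1^2/2)\,\alpha_{\{i\}}+O(\|\alpha\|^2)$, and the
coefficient equals $p_0m_0m_2/2\ne0$.

Now suppose that $\{i\}\notin\cS$. Take a real $\alpha$ in the ball with the signs
required in Lemma~\ref{lem:pos}. By that lemma and Lemma~\ref{lem:flip}(i), at small
$u\ge0$ the $r$th coordinate of the right side of \eqref{eq:pilot} is at least
$\kappa\prod_{l\in S_r\setminus\{r\}}u_l-Cu_r$. Euler iterates with a fine mesh
therefore stay nonnegative on any given time interval, and so $u(t)\ge0$. It follows
that
\[
\frac d{dt}\big(e^{Ct}u_r\big)\ge\kappa e^{Ct}\prod_{l\in S_r\setminus\{r\}}u_l ,
\]
and induction on $r$ gives $u_r(t)>0$ for all $t>0$. By Lemma~\ref{lem:flip}(ii),
$\E[g_t(z)\,z_i]=-p_0\,u_i(t)\,\sigma'(\xi_t)$ with $|\xi_t|\le\rho$. This is nonzero
and of constant sign, so $c_i(\alpha)\ne0$.

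By Lemma~\ref{lem:sym}, applied to $\Gamma(\alpha,\eta)=c(\alpha)$, we can fix a real
$\alpha$ in the ball for which $v=m_1c(\alpha)$ is separating.

\emph{Step 3. The other neurons approach the line through $v$.} For $j\ge1$ take
$a_j=t_je^{-T_1}$, with $t_j>0$ to be chosen. Then \eqref{eq:flow} becomes
\[
v_j(t)=t_je^{t-T_1}\int_0^te^{-s}\,
\E\big[g_s(z)\,\sigma'(\ip{v_j(s)}z)\,z\big]\,ds ,
\]
so $\|v_j(t)\|_1\le Ct_je^{t-T_1}$. Choose $t_1,\dots,t_M<\rho/C$ by
Lemma~\ref{lem:line}. Then $(\omega,T_1)\in\Omega$ for every $T_1>0$. As
$T_1\to\infty$ we have $v_j(s)\to0$ for each fixed $s$, and dominated convergence
gives $v_j(T_1)\to t_jv$. Hence $Q(\omega,T_1)\to D(t_1v,\dots,t_Mv)\ne0$.
\end{proof}

\end{document}
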